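# Optimal Coresets for Powers of Norms via Sequential Shattering

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many reweighted examples are needed to preserve an empirical risk whose terms are $p$-th powers of arbitrary seminorms on $\mathbb R^d$. Such risks arise in regression under adversarial perturbations. For every $p\ge1$ and relative error $\varepsilon$, the answer is $d^{(p+1)/2}/\varepsilon^2$, provided $\varepsilon$ is below a constant and not exponentially small in $\sqrt d$. In particular, robust least squares needs $d^{3/2}$ examples where ordinary least squares needs $d$. The lower bound answers a question of Jambulapati, Lee, Liu and Sidford in the negative for all $p>1$. The upper bound improves the known exponent for all $p\notin\{1,2\}$. It is attained even when examples must be kept or discarded on arrival and are chosen by an adaptive adversary. We also find how the answer depends on the number of perturbations allowed per example.

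## 1 Introduction

The subject of this paper is the replacement of a training set by a small weighted subset, or *coreset*, on which every hypothesis has nearly the same risk. For losses that are $p$-th powers of norms, Jambulapati et al. (2023) obtained coresets of size about $d^{\max(1,p/2)}$ under a smoothness hypothesis. They then wrote:

> "It is a fascinating open question whether the assumption of $p$-uniform smoothness can be dropped from Theorem 1.3."

We show that it cannot be dropped, and we find the exact exponent that holds without it.

The question has a direct meaning in learning. Suppose the $t$-th example is a bounded set $\mathcal U_t$ of feature–label pairs, such as the possible perturbations of one observation. The robust risk of a linear predictor $x$ is
$$\sum_{t=1}^T\ \sup_{(a,b)\in\mathcal U_t}|\langle a,x\rangle-b|^p .$$
Each term is the $p$-th power of a seminorm of $(x,-1)$, and every seminorm arises in this way. We therefore work with abstract sums $\sum_tN_t(x)^p$.

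The case $N_t(x)=|\langle a_t,x\rangle|$ is classical. Bourgain et al. (1989) showed that about $d^{\max(1,p/2)}$ terms suffice, and this exponent is optimal (see Li et al., 2021). Cohen and Peng (2015) gave fast algorithms, and Batson et al. (2012) obtained linear size for $p=2$. Cohen et al. (2016) and Woodruff and Yasuda (2023) developed online versions for a stream fixed in advance. Kenneth-Mordoch and Sapir (2025) handled adaptive streams at the cost of an extra factor of $d$.

For general seminorms, Jambulapati et al. (2023) proved near-linear size at $p=1$ and the bound $d^{2-1/p}$ for $1\le p\le2$. For $p>2$, sensitivity sampling (Langberg and Schulman, 2010) with a net argument gives $d^{p/2+1}$. We know of no earlier lower bound with a larger exponent than in the classical case. The table compares these bounds with ours, at constant accuracy and up to logarithms.

| | Earlier lower bound | Earlier upper bound | This paper, both bounds |
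|---|---|---|---|
| $1<p<2$ | $d$ | $d^{2-1/p}$ | $d^{(p+1)/2}$ |
| $p=2$ | $d$ | $d^{3/2}$ | $d^{3/2}$ |
| $p>2$ | $d^{p/2}$ | $d^{p/2+1}$ | $d^{(p+1)/2}$ |

The upper bound rests on the following observation. A shattered tree of depth $k$ involves only $2^k$ hypotheses. On those hypotheses, any seminorm agrees with a maximum of $2^k$ linear functions, and such a maximum can be smoothed at a cost of order $k$ in curvature. So smoothness is available when we bound the sequential fat-shattering dimension of Rakhlin et al. (2015a,b), although the losses themselves have none. This estimate is the better one for $k\le\sqrt d$, and one based on convexity alone is better for $k\ge\sqrt d$. The lower bound is a construction at the crossing point.

Our results concern the number of examples kept. The sampler is explicit, but we do not claim that it is computationally efficient.

## 2 Coreset Size and the Sampling Game

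Fix $p\ge1$ and put $q=\min(p,2)$. Throughout, $c$ and $C$ are positive constants that depend only on $p$ and may change between occurrences. For a positive semidefinite matrix $A$ we write $\|x\|_A^2=x^\top Ax$.

A seminorm has *at most $m$ generators* if $N(x)=\sup_{a\in\mathcal U}|\langle a,x\rangle|$ for a set with $|\mathcal U|\le m$. We allow $m=\infty$, which imposes no restriction. The relevant parameter will be
$$\mu=\min\{\log_2(2m),\ \sqrt d\}.$$

**Definition 1.** Weights $w_1,\dots,w_T\ge0$ form an *$\varepsilon$-coreset* of $N_1,\dots,N_T$ if
$$\Big|\sum_t(w_t-1)N_t(x)^p\Big|\le\varepsilon\sum_tN_t(x)^p\qquad\text{for all }x\in\mathbb R^d .$$
Its size is the number of nonzero weights. Let $\mathfrak s(d,m,\varepsilon)$ be the least size that suffices for every finite family of seminorms on $\mathbb R^d$ with at most $m$ generators each.

We prove the upper bound in a more demanding model, the *sampling game*. Its parameters $d,m,T$, $\lambda>0$ and $\kappa\ge1$ are known to both players. In round $t\le T$, an adversary who has seen all earlier decisions presents a seminorm $N_t\le\kappa\lambda\|\cdot\|_2$ with at most $m$ generators. The sampler then fixes $w_t\ge0$ irrevocably. It wins if, for all $n\le T$ and all $x$,
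$$\Big|\sum_{t\le n}(w_t-1)N_t(x)^p\Big|\le\varepsilon F_n(x),\qquad F_n(x)=\lambda^p\|x\|_2^p+\sum_{t\le n}N_t(x)^p. \tag{1}$$
Our bounds depend on $\kappa$ only through its logarithm, so $\lambda$ may be taken very small. After dividing each $N_t$ by $\lambda$, we assume $\lambda=1$.

For an accuracy $\varepsilon$ and a failure probability $\delta$, both in $(0,1/2]$, set
$$\Lambda=\log\frac{2dT\kappa}{\varepsilon\delta},\qquad D=12d\Lambda,\qquad \bar\mu=\min\{\log_2(2m),\sqrt D\},\qquad U=12D^{1/q-1/p}.$$

## 3 Sequential Shattering and Covers

Our sampler tosses one coin per round and is otherwise deterministic. By conditioning, we may assume that the adversary is deterministic too. The possible plays then form a binary tree. A *node* is a string of $t-1$ coin outcomes, and it belongs to round $t$. We write $v\preceq v'$ if $v$ is a prefix of $v'$, and $v\prec v'$ if it is a proper prefix.

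The hypotheses of interest, those with $F_n(x)\le1$, vary from branch to branch. We therefore adapt the definitions of Rakhlin et al. (2015a,b) to partial functions. A *target* is a function $h$, with values in $[0,U]$, defined on the prefixes of a single node.

**Definition 2.** A class $\mathcal H$ of targets *$\alpha$-shatters to depth $k$* if, for each $\omega\in\{\pm1\}^k$, there are nodes $v_1(\omega)\prec\dots\prec v_k(\omega)$, numbers $s_1(\omega),\dots,s_k(\omega)$, and a target $h_\omega\in\mathcal H$ defined at $v_k(\omega)$, such that for every $j$:

1. $v_j(\omega)$ and $s_j(\omega)$ depend only on $\omega_1,\dots,\omega_{j-1}$;
2. $\omega_j\big(h_\omega(v_j(\omega))-s_j(\omega)\big)\ge\alpha/2$.

The largest such $k$ is denoted by $\mathrm{fat}_\alpha(\mathcal H)$. It is at most $T$.

Rakhlin et al. (2015a,b) bound sequential covering numbers in terms of the sequential fat-shattering dimension. We need the following variant. Its proof uses the expert construction of Ben-David et al. (2009). All proofs are in Appendix B.

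**Lemma 3.** *There is a set $\mathcal Z$ of at most $\big(1+T(U/\alpha+1)\big)^{\mathrm{fat}_\alpha(\mathcal H)}$ functions, each defined on all nodes, with the following property. For every $h\in\mathcal H$, some $z\in\mathcal Z$ satisfies $0\le z\le h\le z+3\alpha$ on the domain of $h$.*

## 4 Structural Properties of Seminorms

For a nonzero seminorm $N$, let $\mathcal B(N)=\{a:\langle a,x\rangle\le N(x)\text{ for all }x\}$. Let $N^*$ be the norm on the span of $\mathcal B(N)$ whose unit ball is $\mathcal B(N)$. Given $A\succ0$ and an integer $k\ge1$, define
$$\tau_k(N,A)=\max_{a_1,\dots,a_{2^k}\in\mathcal B(N)}\ \mathbb E\max_i|\langle a_i,Z\rangle|,\qquad Z\sim\mathcal N(0,A^{-1}).$$
The next lemma provides a quadratic form that represents $N$ at depth $k$.

**Lemma 4.** *Write $\tau=\tau_k(N,A)$ and $k_*=\min\{k,\log_2(2m)\}$, where $N$ has at most $m$ generators. There is a matrix $G\succeq0$, with range in the span of $\mathcal B(N)$, such that*

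- *(a) $\operatorname{tr}(A^{-1}G)=1$, and hence $G\preceq A$;*
- *(b) $\|x\|_G^2\le8k_*N(x)^2/\tau^2$ for all $x$;*
- *(c) $\mathbb E\,N^*(GZ)\le C_0\log(2d)/\tau$, where $C_0\ge2$ is an absolute constant.*

**The sampler.** For each power of two $k$ with $1\le k\le T$, maintain a matrix, starting from $A_0^{(k)}=k^{-2}I$. If $N_t=0$, set $\theta_t^{(k)}=\rho_t=\gamma_t=w_t=0$ and leave the matrices unchanged. Otherwise:

1. For each $k$, let $\tau_t^{(k)}=\tau_k(N_t,A_{t-1}^{(k)})$, let $G_t^{(k)}$ be given by Lemma 4, and set
$$\theta_t^{(k)}=\min\{1,(\tau_t^{(k)})^p\},\qquad A_t^{(k)}=A_{t-1}^{(k)}+\theta_t^{(k)}G_t^{(k)}.$$
2. Put $\rho_t=\max_k\theta_t^{(k)}$ and $\gamma_t=\min\{1,\Gamma\rho_t\}$, where
$$\Gamma=C_1\,\varepsilon^{-2}\Lambda^{2q+3}\,\bar\mu^{\,q-1}U^p$$
and $C_1$ is a large constant depending only on $p$.
3. With probability $\gamma_t$ set $w_t=1/\gamma_t$. Otherwise set $w_t=0$.

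For $m=1$, step 1 is a variant of the online Lewis weights of Woodruff and Yasuda (2023). In general it is an incremental analogue of the $\ell$-position of Figiel and Tomczak-Jaegermann (1979).

Call round $t$ *light* if $0<\rho_t<1$. Only light rounds contribute to the error in (1). Define
$$u_t(x)=N_t(x)/\rho_t^{1/p}\ \text{ in light rounds},\qquad u_t(x)=0\ \text{ otherwise}.$$
Each node of round $t$ determines $N_1,\dots,N_t$, and hence $u_1,\dots,u_t$. At nodes that cannot occur, take $N_t=0$. A node of round $n$ and a vector $x$ with $F_n(x)\le1$ define a target with values $u_1(x),\dots,u_n(x)$. From now on, $\mathcal H$ is the class of all these targets.

**Lemma 5.** *On every branch and for every $k$, we have $\sum_t\theta_t^{(k)}\le D$. Every member of $\mathcal H$ takes values in $[0,U]$.*

The following estimate is the main step of the upper bound.

**Proposition 6.** *For every adversary and all $0<\alpha\le U$,*
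$$\mathrm{fat}_\alpha(\mathcal H)\le C\Lambda^{2q}\,\bar\mu^{\,q-1}(U/\alpha)^q .$$

The proof treats the increments of $A_t^{(k)}$ as the design of a Gaussian regression experiment on $x$. If a tree of depth $k$ is shattered, the experiment reveals $k$ bits about $x$. Parts (b) and (c) of Lemma 4 show that its observations are too predictable to carry that much information.

## 5 Main Results

Chaining the covers supplied by Lemma 3 and Proposition 6 gives the guarantee for the game. Alon et al. (2021) earlier used sequential complexities in a similar role, for uniform sampling from set systems.

**Theorem 7.** *Against every adversary, with probability at least $1-\delta$, the sampler satisfies (1) for all $n\le T$ and all $x$, and the number of nonzero weights is at most*
$$C\,\varepsilon^{-2}\,d^{p/q}\mu^{q-1}\,\Lambda^{p+8}.$$

Seeing the whole data set in advance saves at most logarithmic factors.

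**Theorem 8.** *Suppose $\varepsilon\le1/(50p^p)$ and $\mu\ge C_2\log(d/\varepsilon)$, where $C_2$ is a large constant depending only on $p$. There is a finite family of seminorms on $\mathbb R^d$, each with at most $m$ generators, for which every $\varepsilon$-coreset has size at least*
$$c\,\varepsilon^{-2}\,d^{p/q}\mu^{q-1}.$$
*This remains true if negative weights are allowed.*

The construction is simplest for $p=2$ and $m=\infty$. Identify the coordinates with the points of an affine plane of order $r\approx\sqrt d$. On each of $r^2$ lines, place about $r/\varepsilon^2$ norms that cannot be sparsified and that are dominated by the normalized $\ell_1$ norm of the line. Take a sign vector supported on one line. The norms of any other line see at most one of its coordinates, so their squares are at most $r^{-2}$. All other lines together therefore contribute only as much as the vector's own line, up to a constant. Each line must then be approximated separately, which takes about $r^3/\varepsilon^2$ terms in total.

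Together, the two theorems determine the optimal size.

**Theorem 9.** *For all $d$, $m$ and $\varepsilon\le1/2$,*
$$\mathfrak s(d,m,\varepsilon)\le C\,\varepsilon^{-2}d^{p/q}\mu^{q-1}\log^{p+8}(d/\varepsilon).$$
*Under the hypotheses of Theorem 8, this is tight up to the logarithmic factor. In particular, if $d\,e^{-\sqrt d/C_2}\le\varepsilon\le1/(50p^p)$, then*
$$c\,\frac{d^{(p+1)/2}}{\varepsilon^2}\ \le\ \mathfrak s(d,\infty,\varepsilon)\ \le\ C\,\frac{d^{(p+1)/2}}{\varepsilon^2}\log^{p+8}(d/\varepsilon).$$

## 6 Examples

Here $\widetilde\Theta$ hides powers of $\log(d/\varepsilon)$, and the lower bounds assume the hypotheses of Theorem 8.

### 6.1 Robust Least Squares

Consider the robust risk from the introduction, with $p=2$ and at most $m$ perturbations per example. Apply Theorem 9 in dimension $d+1$, and Theorem 8 with all labels zero. The optimal coreset size is
$$\widetilde\Theta\big(\varepsilon^{-2}\,d\,\min\{\log m,\sqrt d\}\big).$$
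Jambulapati et al. (2023, Corollary 1.6) proved the upper bound $O(\varepsilon^{-2}d\log m\log(d/\varepsilon))$. Its factor $\log m$ is thus necessary all the way up to $\log m=\sqrt d$.

### 6.2 Regression with Several Responses

Let $1\le p\le2$, and let the losses be $\|B_tx-b_t\|_{(t)}^p$, where each $\|\cdot\|_{(t)}$ is an arbitrary norm on $\mathbb R^k$. The optimal coreset size is
$$\widetilde\Theta\big(\varepsilon^{-2}\,d\,\min\{k,\sqrt d\}^{p-1}\big).$$
For the upper bound, replace each dual ball by a $c\varepsilon$-net with $(C/\varepsilon)^k$ points. This changes every loss by a factor within $1\pm\varepsilon/4$, and Theorem 9 then applies. For the lower bound, take $m=2^{k-1}$ in Theorem 8. Each seminorm constructed in its proof is then a norm of at most $k$ coordinates.

## 7 Discussion

Without smoothness, the optimal size exceeds the classical one by a factor $d^{(p-1)/2}$ for $p\le2$, and by $\sqrt d$ for $p\ge2$. Irrevocable decisions and an adaptive adversary add only logarithmic factors.

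We have not optimized the logarithms, and for a fixed data set with $p\in\{1,2\}$ the upper bounds of Jambulapati et al. (2023) have fewer of them. Our sampler searches over lists of $2^k$ linear functions. We do not know whether the exponent $(p+1)/2$ can be attained in polynomial time for all $p$.

## Appendix A. Results Used in the Proofs

**(F1) The Gaussian projection** (Pisier, 1989, Theorem 2.5, combined with John's theorem). Let $X$ be a normed space of dimension at most $d$, let $g$ be a standard Gaussian vector, and let $\phi(g)$ take values in the unit ball of $X$. Then
$$\mathbb E\Big\|\sum_ig_i\,\mathbb E[g_i\phi(g)]\Big\|_X\le C\log(2d),$$
with an absolute constant $C$.

**(F2) Gaussian concentration.** If $M$ is a seminorm, $Z$ is a centered Gaussian vector and $\mathbb EM(Z)\le b$, then $\mathbb P\big(M(Z)>(1+s)b\big)\le e^{-s^2/\pi}$ for $s\ge0$. This is the usual inequality for Lipschitz functions. In standard Gaussian coordinates, the Lipschitz constant of $M$ is at most $\sqrt{\pi/2}\,b$.

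**(F3) Nets for halfspaces** (Haussler and Welzl, 1987; Blumer et al., 1989). For every probability measure on a finite subset of $\mathbb R^M$ and every $\zeta\le1/2$, some $CM\zeta^{-1}\log(1/\zeta)$ points of the subset meet every halfspace of measure at least $\zeta$.

**(F4) A polynomial bound.** For $\varepsilon\le1/2$ we have $\mathfrak s(d,\infty,\varepsilon)\le(d/\varepsilon)^C$. This is Theorem 1.3 of Jambulapati et al. (2023), applied with the Euclidean norm given by John's theorem.

## Appendix B. Proofs

### Proof of Lemma 3

For $V\subseteq\mathcal H$, let $r_t(V)$ be the largest depth to which $V$ $\alpha$-shatters using only nodes of rounds $t$ and later. A nonempty class shatters to depth $0$, and we put $r_t(\emptyset)=-1$. This quantity is nonincreasing in $t$ and monotone in $V$.

Given a nonempty $V$, a node $v$ of round $t$, and an integer $0\le b\le U/\alpha$, let
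$$V_b=\{h\in V:\ h\text{ is defined at }v\text{ and }\lfloor h(v)/\alpha\rfloor=b\}.$$
Suppose that $b'\ge b+2$ and $r_{t+1}(V_b)=r_{t+1}(V_{b'})=r_t(V)$. All nodes in the two shattering structures extend $v$, because their targets are defined at $v$. Joining the structures at $v$, with threshold $\alpha(b+3/2)$, gives depth $r_t(V)+1$. This is impossible. So there is a value $\hat b=\hat b(V,v)$ such that $r_{t+1}(V_b)<r_t(V)$ whenever $|b-\hat b|\ge2$. For empty $V$, let $\hat b=0$.

Consider a list of at most $\mathrm{fat}_\alpha(\mathcal H)$ pairs $(t,b)$ with distinct rounds $t$. It defines an output at every node, as follows. Descend from the root, starting with $V=\mathcal H$. At a node $v$ of round $t$, if the list contains a pair $(t,b)$, output $b$ and replace $V$ by $V_b$. Otherwise output $\hat b(V,v)$. Let $z(v)=\alpha(\text{output}-1)_+$, and let $\mathcal Z$ collect these functions. The number of lists is at most the stated bound.

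Given $h$, descend along its domain and add the pair $(t,\lfloor h(v)/\alpha\rfloor)$ to the list whenever $\lfloor h(v)/\alpha\rfloor$ differs from $\hat b$ by at least $2$. The target $h$ stays in $V$, and each addition lowers $r_t(V)$. Hence there are at most $\mathrm{fat}_\alpha(\mathcal H)$ additions. Every output along the way is within $1$ of $\lfloor h(v)/\alpha\rfloor$, so $0\le z(v)\le h(v)\le z(v)+3\alpha$. ∎

### Proof of Lemma 4

Take a list attaining $\tau$, and let $\mathcal A$ consist of its members and their negatives. If $m\le2^k$, use the generators as the list. They attain the maximum because they give the value $\mathbb EN(Z)$. In either case $\log|\mathcal A|\le2k_*$. Put $\beta=4k_*/\tau$ and
$$\Phi(z)=\beta^{-1}\log\sum_{a\in\mathcal A}e^{\beta\langle a,z\rangle},\qquad G_0=\mathbb E\,\nabla^2\Phi(Z).$$
The gradient of $\Phi$ is the mean of a distribution on $\mathcal A$, and the Hessian is $\beta$ times its covariance. Hence $\nabla\Phi\in\mathcal B(N)$, the range of $G_0$ lies in the span of $\mathcal B(N)$, and $0\le x^\top G_0x\le\beta N(x)^2$.

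Gaussian integration by parts gives $\mathbb E[\nabla\Phi(Z)Z^\top]=G_0A^{-1}$. By convexity of $\Phi$,
$$\operatorname{tr}(A^{-1}G_0)=\mathbb E\langle\nabla\Phi(Z),Z\rangle\ge\mathbb E\Phi(Z)-\Phi(0)\ge\tau-\frac{2k_*}{\beta}=\frac\tau2 .$$
So $G=G_0/\operatorname{tr}(A^{-1}G_0)$ satisfies (a) and (b).

For (c), write $Z=A^{-1/2}g$ and $\phi(g)=\nabla\Phi(Z)$. Then $\sum_ig_i\mathbb E[g_i\phi(g)]=G_0Z$. Applying (F1) to the norm $N^*$ and dividing by the trace gives the claim. ∎

### Proof of Lemma 5

Fix $k$ and drop it from the notation. Here and below, sums omit the rounds with $N_t=0$.

Since $p\ge1$, we have $\theta_t\le\tau_t$. Parts (a) and (b) of Lemma 4 give
$$\theta_t\|x\|_{G_t}^2\le\sqrt{8k}\,N_t(x)\,\|x\|_{A_{t-1}}.$$
Therefore $\|x\|_{A_t}\le\|x\|_{A_{t-1}}+\sqrt{2k}\,N_t(x)$. Using $k\le T$ and $N_t\le\kappa\|\cdot\|_2$, we get $\|x\|_{A_T}\le3T^{5/2}\kappa\|x\|_{A_0}$.

On the other hand, (a) implies $\det A_t/\det A_{t-1}\ge1+\theta_t\ge e^{\theta_t/2}$. Hence
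$$\sum_t\theta_t\le4d\log(3T^{5/2}\kappa)\le D .$$

Now suppose $F_n(x)\le1$, and put $y_t=N_t(x)/\tau_t$. Then $\|x\|_2\le1$ and $\sum_{t\le n}\theta_ty_t^p\le1$. By Hölder's inequality,
$$\sum_{t\le n}\theta_ty_t^s\le D^{1-s/p}\qquad(1\le s\le p). \tag{2}$$

For the second claim, take $k=1$ and $R=\|x\|_{A_n}$. Lemma 4 gives $\|x\|_{G_t}^2\le\min\{8y_t^2,R^2\}\le8y_t^qR^{2-q}$. By (2),
$$R^2\le1+8D^{1-q/p}R^{2-q},$$
so $R\le9D^{1/q-1/p}$. A list consisting of one functional shows that $\tau_t\ge\sqrt{2/\pi}\,\|a\|_{A_{t-1}^{-1}}$ for every $a\in\mathcal B(N_t)$. Thus $N_t(x)\le\sqrt{\pi/2}\,\tau_tR\le U\tau_t$. In a light round $\tau_t\le\rho_t^{1/p}$, so $u_t(x)\le U$. ∎

### Proof of Proposition 6

Let $k$ be a power of two with $8\le k\le T$. All of $A_t,G_t,\tau_t,\theta_t$ refer to this $k$. Set
$$B=D^{1-q/p}\bar\mu^{\,q-1},\qquad\sigma_0=(B/k)^{1/q},$$
$$L=1+\sqrt{\pi\log(4T)},\qquad K=C_0L\log(2d),\qquad\sigma=32K\sigma_0 .$$
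We claim that $\mathcal H$ does not $\alpha$-shatter to depth $k$ when $\alpha>2L\sigma$.

The claim implies the proposition. Take the least power of two $k\ge8$ that exceeds $B(64KL/\alpha)^q$. Then $\mathrm{fat}_\alpha(\mathcal H)<k$, by the claim if $k\le T$ and trivially otherwise. It remains to note that $KL\le C\Lambda^2$ and $B=\bar\mu^{\,q-1}(U/12)^q$.

Suppose the claim fails. Let $x_\omega$ be a vector defining the target $h_\omega$, and let $\mathcal X=\{x_\omega:\omega\in\{\pm1\}^k\}$. For a given $\omega$, we work along the branch leading to $v_k(\omega)$. Let $t_1<\dots<t_k=n$ be the rounds of $v_1(\omega),\dots,v_k(\omega)$. These rounds are light, because $u_{t_j}$ is not identically zero. Also $F_n(x_\omega)\le1$.

**Step 1: two laws for a sequence of observations.** Put $H_0=A_0$ and $H_t=A_t-A_{t-1}$. For a sequence $Y_0,\dots,Y_{n-1}$ in $\mathbb R^d$ and $1\le t\le n$, define
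$$\hat x_t=A_{t-1}^{-1}\sum_{s<t}H_s^{1/2}Y_s .$$
Call $z\in\mathcal X$ *feasible* in round $t$ if
$$N_t^*\big(G_t(z-\hat x_t)\big)\le\sigma K/\tau_t .$$
Let $\tilde x_t$ be a feasible point minimizing $N_t$, with ties broken by a fixed order on $\mathcal X$. This is a form of the Dantzig selector (Candès and Tao, 2007). Put $\tilde x_t=0$ if $t=0$, if $N_t=0$, or if no point is feasible.

Under the law $Q_\omega$, let $Y_t=H_t^{1/2}x_\omega+\sigma g_t$, with independent standard Gaussian vectors $g_t$. Under the law $P_\omega$, let $Y_t$ given the past be distributed as $\mathcal N(H_t^{1/2}\tilde x_t,\sigma^2I)$. Note that under $Q_\omega$,
$$\hat x_t=x_\omega+\sigma Z_t,\qquad Z_t\sim\mathcal N(0,A_{t-1}^{-1}).$$

**Step 2: guessing $\omega$.** At the node $v_j(\omega)$, choose for each $z\in\mathcal X$ a functional $a_z\in\mathcal B(N_{t_j})$ with $\langle a_z,z\rangle=N_{t_j}(z)$. The choice depends only on the node. The seminorm $M_j=\max_z|\langle a_z,\cdot\rangle|$ agrees with $N_{t_j}$ on $\mathcal X$. It has at most $2^k$ generators, so
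$$\mathbb E\,M_j(Z_{t_j})\le\tau_{t_j}\le\rho_{t_j}^{1/p}. \tag{3}$$
Let the $j$-th *guess* be $+1$ if $M_j(\hat x_{t_j})/\rho_{t_j}^{1/p}\ge s_j(\omega)$, and $-1$ otherwise. Let $E_\omega$ be the event that the $j$-th guess equals $\omega_j$ for every $j$.

The $j$-th guess is a function of $(Y_t)_{t<t_j}$. Both this function and the law of $(Y_t)_{t<t_j}$ under $P_\omega$ depend only on $\omega_1,\dots,\omega_{j-1}$. Summing over $\omega_k$, then over $\omega_{k-1}$, and so on, gives
$$\sum_\omega P_\omega(E_\omega)=1. \tag{4}$$

**Step 3: a good event.** Fix $\omega$, and write $x=x_\omega$ and $y_t=N_t(x)/\tau_t$. Let $\mathcal G$ be the event that
$$N_t^*(G_tZ_t)\le K/\tau_t\quad(1\le t<n,\ N_t\ne0),\qquad M_j(Z_{t_j})\le L\rho_{t_j}^{1/p}\quad(j\le k).$$
By Lemma 4(c), (3) and (F2), each of these at most $2T$ conditions fails with probability at most $1/(4T)$. So $Q_\omega(\mathcal G)\ge1/2$.

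On $\mathcal G$, the statistic used in the $j$-th guess is within $\sigma L<\alpha/2$ of $u_{t_j}(x)$. Hence $\mathcal G\subseteq E_\omega$.

On $\mathcal G$, the point $x$ is also feasible in each round $1\le t<n$ with $N_t\neq0$. Therefore
$$N_t(x-\tilde x_t)\le2\tau_ty_t,\qquad N_t^*\big(G_t(x-\tilde x_t)\big)\le2\sigma K/\tau_t .$$
The product of these two bounds controls $\|x-\tilde x_t\|_{G_t}^2$, and so does Lemma 4(b) applied to the first. Thus
$$\|x-\tilde x_t\|_{G_t}^2\le\min\{4\sigma Ky_t,\ 32k_*y_t^2\}.$$
Put $\nu_t=H_t^{1/2}(x-\tilde x_t)/\sigma$. Since $k\sigma_0\ge1$ and $K\ge1$, we have $\|\nu_0\|_2^2\le(k\sigma)^{-2}\le1/8$. So on $\mathcal G$,
$$\sum_{t=0}^{n-1}\|\nu_t\|_2^2\le\frac{1+\Sigma}8,\qquad\text{where }\ \Sigma=\sum_{t=1}^{n-1}\theta_t\min\Big\{\frac{y_t}{\sigma_0},\ \frac{k_*y_t^2}{\sigma_0^2}\Big\}. \tag{5}$$

**Step 4: $\Sigma\le k$.** For $a\ge0$ we have $\min\{a,k_*a^2\}\le k_*^{q-1}a^q$. So (2) yields two bounds:
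$$\Sigma\le\frac{D^{1-1/p}}{\sigma_0},\qquad\Sigma\le\frac{k_*^{q-1}D^{1-q/p}}{\sigma_0^q}.$$
If $\bar\mu=\log_2(2m)$, then $k_*\le\bar\mu$, and the second bound is at most $B/\sigma_0^q=k$.

Otherwise $\bar\mu=\sqrt D$, and $B^2=D^{q+1-2q/p}$. Multiply the $q$-th power of the first bound by the second, and use $k_*\le k$:
$$\Sigma^{q+1}\le k^{q-1}B^2/\sigma_0^{2q}=k^{q+1}.$$
In both cases $\Sigma\le k$. By (5), $\sum_t\|\nu_t\|_2^2\le k/4$ on $\mathcal G$.

**Step 5: change of measure.** We have
$$\frac{dQ_\omega}{dP_\omega}=R\,\exp\Big(\sum_t\|\nu_t\|_2^2\Big),\qquad R=\exp\sum_t\Big(\langle\nu_t,g_t\rangle-\tfrac12\|\nu_t\|_2^2\Big).$$
Each $\nu_t$ is determined by $g_0,\dots,g_{t-1}$, so $R$ has mean one under $Q_\omega$. By Markov's inequality, $Q_\omega(\mathcal G\cap\{R\le4\})\ge1/4$. This event is contained in $E_\omega$, and on it the density is at most $4e^{k/4}$. Hence $P_\omega(E_\omega)\ge e^{-k/4}/16$ for every $\omega$.

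By (4), $2^k\le16e^{k/4}$. This is false for $k\ge8$. ∎

### Proof of Theorem 7

**Size.** By Lemma 5, on every branch $\sum_t\gamma_t\le\Gamma D(1+\log_2T)$. Let $\xi_t$ be the indicator of $w_t\ne0$. The process $\exp\sum_{t\le n}(\xi_t-2\gamma_t)$ is a supermartingale. So with probability at least $1-\delta/2$,
$$\sum_t\xi_t\le2\sum_t\gamma_t+\log\frac2\delta\le C\varepsilon^{-2}\Lambda^{2q+4}D^{p/q}\bar\mu^{\,q-1}.$$
Now substitute $D=12d\Lambda$ and $\bar\mu\le\mu\sqrt{12\Lambda}$. The total power of $\Lambda$ is $2q+4+(p+1)/2\le p+8$.

**One predictable sequence.** Let $X_t=\rho_t(w_t-1)$ and $V_t=X_t^2+\mathbb E_{t-1}X_t^2$, where $\mathbb E_{t-1}$ conditions on the earlier coins. Then $\mathbb E_{t-1}X_t=0$ and $|X_t|\le1$.

If $\gamma_t\in\{0,1\}$, then $V_t=0$. Otherwise $(w_t-1)^2\le w_t/\gamma_t+1$ and $\mathbb E_{t-1}(w_t-1)^2=1/\gamma_t-1$. In all cases,
$$V_t\le\rho_t(w_t+1)/\Gamma. \tag{6}$$

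We use a self-normalized inequality in the manner of Bercu and Touati (2008). For every real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. Hence, for any predictable sequence $\Delta_t$ and any $\eta>0$, both processes
$$\exp\sum_{t\le n}\big(\pm\eta X_t\Delta_t-\tfrac12\eta^2V_t\Delta_t^2\big)$$
are supermartingales. By Ville's inequality, with probability at least $1-2e^{-b}$,
$$\Big|\sum_{t\le n}X_t\Delta_t\Big|\le\frac\eta2\sum_{t\le n}V_t\Delta_t^2+\frac b\eta\qquad\text{for all }n\le T. \tag{7}$$

**Covers.** Let $J=\lceil\log_2(24pTU^p/\varepsilon)\rceil\le C\Lambda$ and $\alpha_j=U2^{-j}$. Put $\mathcal Z_0=\{0\}$. For $1\le j\le J$, let $\mathcal Z_j$ be the cover from Lemma 3 at scale $\alpha_j$. These sets depend on the adversary's strategy but not on the realized coins. By Proposition 6,
$$b_j:=\log\frac{4J|\mathcal Z_j||\mathcal Z_{j-1}|}{\delta}\le C\Lambda^{2q+1}\bar\mu^{\,q-1}2^{qj}.$$
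A function on nodes, evaluated along the play, is a predictable sequence. Apply (7) to $\Delta=z^p-(z')^p$, for every $j$ and every pair $(z,z')\in\mathcal Z_j\times\mathcal Z_{j-1}$, with $b=b_j$ and $\eta=8Jb_j/\varepsilon$. With probability at least $1-\delta/2$, all these inequalities hold. Assume that they do.

**Chaining.** Fix $n$ and $x\neq0$. By homogeneity, assume $F_n(x)=1$. Write $u_t=u_t(x)$. The error in (1) is $\mathcal E=\sum_{t\le n}X_tu_t^p$. As in Rudelson (1999), we bound the variance in terms of the error itself:
$$W:=\sum_{t\le n}(w_t+1)\rho_tu_t^p\le2+|\mathcal E| .$$

For each $0\le j\le J$, choose $z^j\in\mathcal Z_j$ with $0\le z_t^j\le u_t\le z_t^j+3\alpha_j$ for all $t\le n$. Let $\Delta_t^j=(z_t^j)^p-(z_t^{j-1})^p$. Then $|\Delta_t^j|\le p\,u_t^{p-1}\min\{u_t,6\alpha_j\}$, and so
$$(\Delta_t^j)^2\le p^2u_t^{2p-q}(6\alpha_j)^q\le36p^2\,U^p2^{-qj}u_t^p .$$
Combining this with (6) and (7) gives
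$$\Big|\sum_{t\le n}X_t\Delta_t^j\Big|\le\frac{CJ\Lambda^{2q+1}\bar\mu^{\,q-1}U^p}{\varepsilon\Gamma}\,W+\frac\varepsilon{8J}\le\frac{\varepsilon(W+1)}{8J}.$$
The last step holds once $C_1$ is large enough, since none of the preceding constants depends on $C_1$.

The remainder at the finest scale satisfies
$$\Big|\sum_{t\le n}X_t\big(u_t^p-(z_t^J)^p\big)\Big|\le3pTU^p2^{-J}\le\varepsilon/8 .$$
Summing over the scales gives $|\mathcal E|\le\frac\varepsilon8(4+|\mathcal E|)$, and therefore $|\mathcal E|\le\varepsilon$. ∎

### Proof of Theorem 8

We use the polynomial designs of Nisan and Wigderson (1994). We also encode a set system in convex functions by means of nearly orthogonal vectors, a device used by Feldman (2016).

By Bertrand's postulate, choose a prime $r\in[\mu/2,\mu]$ if $p\le2$, and a prime $r\in[\sqrt d/2,\sqrt d]$ if $p>2$. Put
$$\ell=\lfloor\mu/400\rfloor,\qquad h=\lfloor1/(50p^p\varepsilon)\rfloor,\qquad M=2\ell h^2 .$$
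For $C_2$ large, $r$ exceeds any given constant depending on $p$. Moreover $1\le\ell\le r/200$ and $1\le h\le e^{r/100}$.

**Step 1: sign vectors.** We find $\mathcal S\subseteq\{\pm1\}^M$, with $\mathcal S=-\mathcal S$ and $|\mathcal S|\le Ch^22^{7\ell}$, that has the following property:

> If at least $M/2$ coordinates of $v\in\mathbb R^M$ equal $-1$, then $\langle s,v\rangle\ge\ell h/2$ for some $s\in\mathcal S$.

Given such a $v$, split $M/2$ of those coordinates into $\ell$ groups of size $h^2$. Let $s$ be uniform on $\{\pm1\}^M$. By the Paley–Zygmund inequality and symmetry, each group contributes at least $h/2$ to $\langle s,v\rangle$ with probability at least $3/32$. The remaining coordinates contribute a nonnegative amount with probability at least $1/2$.

These events are independent, so the halfspace $\{s:\langle s,v\rangle\ge\ell h/2\}$ has measure at least $2^{-5\ell}$. Apply (F3), and close the resulting set under negation.

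**Step 2: norms on $\mathbb R^r$.** Our parameters give $|\mathcal S|<e^{r/16}$. By Hoeffding's inequality and a union bound, there are vectors $c_s\in\{\pm1\}^r$, indexed by $s\in\mathcal S$, with $|\langle c_s,c_{s'}\rangle|\le r/2$ whenever $s\ne s'$.

For $i\le M$, let $\|\cdot\|_{(i)}$ be the norm with the following generators:

- the vectors $c_s$ with $s_i=+1$;
- the vectors $c_s/2$ with $s_i=-1$;
- all vectors in $\{0,\pm1\}^r$ with at most $p$ nonzero coordinates.

For $C_2$ large, their number is at most
$$|\mathcal S|+(2r+1)^p\le C\varepsilon^{-2}2^{7\mu/400}+(3\sqrt d)^p\le2^{\mu-1}\le m .$$
Since $p\le r/2$, we have
$$\|c_s\|_{(i)}=\begin{cases}r&\text{if }s_i=+1,\\ r/2&\text{if }s_i=-1.\end{cases} \tag{8}$$
All generators lie in $[-1,1]^r$, so we also have
$$\|y\|_{(i)}=\|y\|_1\quad\text{whenever }y\text{ has at most }p\text{ nonzero coordinates.} \tag{9}$$

**Step 3: overlapping copies.** Index $r^2$ coordinates by $\mathbb F_r^2$, and let $b=\lceil p\rceil-1$. Let $\mathcal P$ consist of the polynomials over $\mathbb F_r$ of degree at most $b$ whose coefficient of degree $b$ lies in a fixed set of size $\lceil r^{p-b}\rceil$. Then $r^p\le|\mathcal P|\le2r^p$. The graphs of two distinct members of $\mathcal P$ meet in at most $b\le p$ points.

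For $f\in\mathcal P$, let $x|_f=(x_{(t,f(t))})_{t\in\mathbb F_r}$, and define
$$N_{f,i}(x)=r^{-1}\big\|\,x|_f\,\big\|_{(i)},\qquad f\in\mathcal P,\ i\le M .$$
Let $x^{f,s}$ equal $c_s$ on the graph of $f$ and zero elsewhere. By (8), $N_{f,i}(x^{f,s})^p$ equals $1$ if $s_i=+1$ and $2^{-p}$ otherwise. By (9), for $f'\ne f$ the value $N_{f',i}(x^{f,s})$ is at most $p/r$ and does not depend on $s$. Hence
$$\sum_{f',i}N_{f',i}(x^{f,s})^p\le M+2r^pM(p/r)^p\le3p^pM .$$

Let $(w_{f,i})$ be an $\varepsilon$-coreset, with weights of any sign. Subtract its errors at $x^{f,s}$ and $x^{f,-s}$. The terms with $f'\ne f$ cancel, leaving
$$(1-2^{-p})\Big|\sum_is_i(w_{f,i}-1)\Big|\le6\varepsilon p^pM=12\varepsilon p^p\ell h^2 .$$
Suppose that at least half of $w_{f,1},\dots,w_{f,M}$ vanish. By Step 1, the left side is at least $\ell h/4$ for some $s$. Then $h\ge1/(48p^p\varepsilon)$, contrary to the choice of $h$. So for every $f$, more than $\ell h^2$ of these weights are nonzero.

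**Step 4: counting.** Repeat the construction on $\lfloor d/r^2\rfloor$ disjoint sets of coordinates. The seminorms of one copy vanish on the test vectors of every other copy. So every $\varepsilon$-coreset has size at least
$$\lfloor d/r^2\rfloor\,r^p\,\ell h^2\ge c\,\varepsilon^{-2}\,d\,r^{p-2}\mu .$$
This is of order $\varepsilon^{-2}d\mu^{p-1}$ for $p\le2$, and of order $\varepsilon^{-2}d^{p/2}\mu$ for $p>2$. ∎

### Proof of Theorem 9

By (F4), first pass to an $\varepsilon/4$-coreset with $T\le(d/\varepsilon)^C$ terms, and absorb its weights into the seminorms. Then restrict to a complement of their common kernel. Neither step increases the number of generators.

By John's theorem, we may choose coordinates in which
$$\|x\|_2\le\Big(\sum_tN_t(x)^p\Big)^{1/p}\le\sqrt d\,\|x\|_2 .$$
Apply Theorem 7 to this fixed sequence, with $\lambda=1$, $\kappa=\sqrt d$, $\delta=1/2$ and accuracy $\varepsilon/8$. Then $\Lambda\le C\log(d/\varepsilon)$ and $F_T\le2\sum_tN_t^p$. So with positive probability the weights form an $\varepsilon/4$-coreset of the stated size. Composing the two coresets proves the upper bound.

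The lower bound is Theorem 8. Finally, for $m=\infty$ we have $\mu=\sqrt d$, and $p/q+(q-1)/2=(p+1)/2$. ∎
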